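# A Short Analysis of Optimization by Gaussian Continuation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian continuation minimizes a nonconvex function by tracking a stationary point of its smoothed versions while the smoothing is removed. Mobahi and Fisher bounded the value reached by this method in terms of a quantity called optimization complexity. We give a short, self-contained proof from the heat equation and one use of the Cauchy–Schwarz inequality. It yields their bound, with their constants, under the nondegeneracy condition they give for the path to be well defined, and more generally on every continuation path of local minimizers. For paths that are merely stationary, we show that the published constant is false, and we prove the same inequality with the best possible constant.

## 1 Introduction

Many objectives in learning and vision are nonconvex, and local descent on them can stop at a poor solution. The ***continuation method*** tries to avoid this by minimizing a heavily smoothed objective and then following the minimizer as detail is restored. Early forms include graduated nonconvexity (Blake and Zisserman 1987) and matching in scale space (Witkin, Terzopoulos, and Kass 1987).

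Theorem 7 of (Mobahi and Fisher 2015) is a general guarantee for this method under Gaussian smoothing. If $f^\dagger$ is the starting value of the smoothed objective and $\hat{\boldsymbol x}$ is the endpoint, it has the form

$$f(\hat{\boldsymbol x})\le w_1f^\dagger+w_2\sqrt\alpha . \tag{1}$$

Here $\alpha$ is the ***optimization complexity*** of $f$, and $w_1,w_2$ are explicit positive weights that do not involve $f$. Their proof, the only one we know of, solves a variational problem over functions by Lagrange multipliers. It then solves a quadratic system, linearizes the solution, and applies the inequalities of Gronwall and Hölder.

Our main result is Theorem 2, and its idea is brief. Along a path of minimizers, the heat equation makes the value increase with the smoothing. The value tends to zero, and its magnitude never exceeds $\sqrt\alpha$. Hence

$$-\sqrt\alpha\le f(\hat{\boldsymbol x})\le f^\dagger\le0,$$

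and (1), with the published weights, follows by checking a sign.

One point about the hypotheses needs care. Mobahi and Fisher mention a nonsingular Hessian as the condition that secures existence and uniqueness of the path, but they formally assume only existence. ***Read that broadly, their theorem is false***, as Section 3.4 shows. We therefore treat both readings. For nondegenerate paths we prove the inequality exactly as published. For arbitrary stationary curves we prove it with the same $w_1$ and with the optimal constant in $w_2$.

We write $\triangleq$ for a definition and $\|\cdot\|$ for the Euclidean norm on $\mathbb R^d$. The Fourier transform is $\hat f(\boldsymbol\omega)\triangleq(2\pi)^{-d/2}\int f(\boldsymbol x)e^{-i\boldsymbol\omega^T\boldsymbol x}d\boldsymbol x$, and $k_s$ is the density of $N(\mathbf 0,s^2I)$. For a function $g(\boldsymbol x;s)$, the operators $\nabla$, $\nabla^2$ and $\Delta$ act on $\boldsymbol x$, and $\dot g\triangleq\partial g/\partial s$.

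## 2 Optimization by Continuation

Gaussian continuation has been analyzed from several directions. These include existence of the path (Wu 1996), convergence rates for a special class of objectives (Hazan, Levy, and Shalev-Shwartz 2016), single loop algorithms motivated by the maximum principle (Iwakiri et al. 2022), and branches near nonsmooth minima (Jo 2026).

The ingredients of our proof are known. Identity (5) below is the starting point of (Mobahi and Fisher 2015), and it also appears in (Jo 2026, Lemma 4.7). Its sign at a minimizer is the scale-space principle of ***non-enhancement of local extrema*** (Koenderink 1984; Lindeberg 1994). Bounding values and derivatives by Cauchy–Schwarz is standard in reproducing kernel Hilbert spaces (Aronszajn 1950; Zhou 2008). Our contribution is to show that these facts suffice, and to find the correct constant for degenerate paths.

We now fix the setting. Let $f:\mathbb R^d\to\mathbb R$ be continuous, with a Fourier transform that is a function. Its ***Gaussian homotopy*** is $g(\cdot\,;s)\triangleq f\star k_s$, with $g(\cdot\,;0)\triangleq f$. Thus $\hat g(\boldsymbol\omega;s)=\hat f(\boldsymbol\omega)e^{-s^2\|\boldsymbol\omega\|^2/2}$.

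A ***stationary curve*** is a continuous map $\boldsymbol x(s)$ on an interval with $\nabla g(\boldsymbol x(s);s)=\mathbf 0$. Its value is

$$u(s)\triangleq g(\boldsymbol x(s);s).$$

Suppose $g$ is asymptotically strictly convex, meaning that on each fixed ball $g(\cdot\,;s)$ is strictly convex for all large $s$. A ***continuation path*** is then a stationary curve on $[0,\infty)$ that converges, as $s\to\infty$, to the minimizer $\boldsymbol x_\infty$ of the limiting problem. It is ***nondegenerate*** if $\det\nabla^2g(\boldsymbol x(s);s)\ne0$ for all $s$.

Fix $0\le\sigma<\sigma_1$, $0<\beta<1$, $0<\gamma<1$ and $\zeta>-\sigma^2$. For $s\ge\sigma$, set $\epsilon(s)\triangleq\beta\sqrt{s^2+\zeta}$. The optimization complexity is

$$\alpha(s)\triangleq(2\pi)^{-d/2}\int\frac{|\hat g(\boldsymbol\omega;s)|^2}{\hat G(\boldsymbol\omega;s)}\,d\boldsymbol\omega,\qquad \hat G(\boldsymbol\omega;s)\triangleq\epsilon^d(s)\,e^{-\epsilon^2(s)\|\boldsymbol\omega\|^2/2}. \tag{2}$$

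Put $A\triangleq\sqrt{\alpha(\sigma)}$ and $\eta\triangleq(\sigma^2+\zeta)/(\sigma_1^2+\zeta)\in(0,1)$. Define

$$\lambda\triangleq\frac{2\sqrt2\,\gamma}{\sqrt{1-\gamma^2}}-1,\qquad p\triangleq\frac{\lambda}{2\beta^2},\qquad c\triangleq\frac{\sqrt2}{2\sqrt2\,\gamma-\sqrt{1-\gamma^2}}=\frac{\sqrt2}{\lambda\sqrt{1-\gamma^2}}. \tag{3}$$

The ***Mobahi–Fisher bound*** is the inequality

$$u(\sigma)\le\eta^p\,u(\sigma_1)+cA\,(1-\eta^p). \tag{4}$$

We exclude $\gamma=1/3$, where $\lambda=0$ and $c$ is undefined. The omitted case $\sigma=\sigma_1$ is trivial. So is the case $A=\infty$, because $c(1-\eta^p)>0$. We therefore assume $A<\infty$.

## 3 Analysis

This section states the results and explains them. The proofs are in Appendix B.

### 3.1 The Value Along the Path

By Cauchy–Schwarz and $A<\infty$, the product of $\hat g(\cdot\,;\sigma)$ with any polynomial is integrable. So for $s\ge\sigma$ we may differentiate the Fourier inversion formula under the integral. In particular, $g$ is smooth there and satisfies the ***heat equation*** $\dot g=s\Delta g$. Along a stationary curve the gradient term of the chain rule vanishes, leaving

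$$u'(s)=s\,\Delta g(\boldsymbol x(s);s),\qquad s>\sigma. \tag{5}$$

Like the original proof, this step differentiates the curve. For nondegenerate paths that is justified by the implicit function theorem. For completeness, the end of Appendix B shows that (5) holds even if the curve is only continuous.

### 3.2 Bounding $g$ and $\Delta g$ by the Complexity

We need one estimate. The numbers $d$ and $2d$ in it are the mean and variance of a chi-squared variable.

**Lemma 1** *For all $s\ge\sigma$, $\boldsymbol x\in\mathbb R^d$ and $a,b\in\mathbb R$,*

$$\big|a\,g(\boldsymbol x;s)-b\,\epsilon^2(s)\Delta g(\boldsymbol x;s)\big|\le\sqrt{(a+bd)^2+2db^2}\;\Big(\frac{\epsilon(\sigma)}{\epsilon(s)}\Big)^{d/2}A. \tag{6}$$

### 3.3 Final Bound

**Theorem 2**

*(i) The bound (4) holds on every continuation path that is nondegenerate or consists of local minimizers. More precisely,*

$$u(\sigma)\le u(\sigma_1)\le\eta^p\,u(\sigma_1)+cA\,(1-\eta^p). \tag{7}$$

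*(ii) On every stationary curve over $[\sigma,\sigma_1]$, the bound (4) holds with $c$ replaced by*

$$c_d\triangleq\frac{\sqrt{(\lambda+d)^2+2d}}{\lambda}. \tag{8}$$

Part (i) combines the sign of (5) with Lemma 1 at $(a,b)=(1,0)$. Part (ii) combines (5) with Lemma 1 at $(a,b)=(\lambda,1)$, using the integrating factor that underlies the original Gronwall step.

Taking $\sigma=0$ in either part gives (1). Inequality (7) also shows that on a path of minimizers, no choice of $\beta,\gamma,\zeta$ makes (4) better than the plain estimate $u(\sigma)\le u(\sigma_1)$.

### 3.4 Sharpness on Degenerate Paths

A degenerate path can begin as a minimizer and end as a maximizer. In that case (4) can fail.

**Example** Let $d=1$, $\sigma=0$, $\beta=\frac12$, $\zeta=4$ and $\gamma=\frac45$. Then $\epsilon(0)=1$, $p>0$ and $0<c<0.86$. Take

$$f(x)=e^{-x^2/2}-\tfrac1{10}e^{-x^2/800},\qquad \hat f(\omega)=e^{-\omega^2/2}-2e^{-200\omega^2}.$$

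Formula (2) gives $A^2=1-\frac15+\frac4{\sqrt{799}}<1$. The function $f$ is even and has negative integral. By Lemma 4 in Appendix A, $x(s)\equiv0$ is a continuation path, and for large $\sigma_1$ it starts at the unique global minimizer, with $u(\sigma_1)<0$. The right side of (4) is then below $0.86$, while the left side is $f(0)=0.9$.

Since $(1-\eta^p)/\lambda>0$, replacing $c$ by a constant $C$ in (4) gives a stronger claim the smaller $\lambda C$ is. The next result says that $c_d$ is optimal.

**Proposition 3** *Let $\sigma=0$, and fix any $d$ and admissible $\beta,\gamma,\zeta$. If $\lambda C<\lambda c_d$, then there are a Schwartz function $f$, a continuation path and a $\sigma_1>0$ for which (4) fails with $C$ in place of $c$.*

This always applies to $C=c$, because $\lambda>-1$ gives

$$\lambda c=\sqrt{(\lambda+1)^2/4+2}<\sqrt{(\lambda+d)^2+2d}=\lambda c_d .$$

So the hypothesis in Theorem 2(i) cannot be dropped in any dimension.

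Two steps in (Mobahi and Fisher 2015) account for the discrepancy. First, their Corollary 3 omits the dimension. For $e^{-\|\boldsymbol x\|^2/2\epsilon^2}$ it bounds the Laplacian at the origin below by $-1/\epsilon^2$, whereas the value is $-d/\epsilon^2$. Second, a factor of $2$ is lost between their equations (79) and (80).

## 4 Conclusion & Future Works

On paths of minimizers, the Mobahi–Fisher bound follows from monotonicity of the value and the estimate $|g|\le\sqrt\alpha$. On general stationary curves its constant must be corrected, and the same Cauchy–Schwarz estimate supplies the optimal one.

By (7), the bound never certifies that the endpoint is strictly better than the starting value. It would be useful to find a computable property of $f$ that quantifies this gain. In view of (5), that amounts to bounding $\int s\,\Delta g\,ds$ from below along the path.

## References

[Aronszajn 1950] Aronszajn, N. 1950. Theory of reproducing kernels. *Trans. Amer. Math. Soc.* 68:337–404.

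[Blake and Zisserman 1987] Blake, A., and Zisserman, A. 1987. *Visual Reconstruction*. MIT Press.

[Hazan, Levy, and Shalev-Shwartz 2016] Hazan, E.; Levy, K. Y.; and Shalev-Shwartz, S. 2016. On graduated optimization for stochastic non-convex problems. In *ICML*.

[Iwakiri et al. 2022] Iwakiri, H.; Wang, Y.; Ito, S.; and Takeda, A. 2022. Single loop Gaussian homotopy method for non-convex optimization. In *NeurIPS*.

[Jo 2026] Jo, H. 2026. From nonsmooth minima to smooth branches via heat kernel regularization. arXiv:2604.05372.

[Koenderink 1984] Koenderink, J. J. 1984. The structure of images. *Biological Cybernetics* 50:363–370.

[Lindeberg 1994] Lindeberg, T. 1994. *Scale-Space Theory in Computer Vision*. Kluwer.

[Łojasiewicz 1965] Łojasiewicz, S. 1965. *Ensembles semi-analytiques*. IHÉS lecture notes.

[Loog, Duistermaat, and Florack 2001] Loog, M.; Duistermaat, J. J.; and Florack, L. 2001. On the behavior of spatial critical points under Gaussian blurring. In *Scale-Space*, LNCS 2106.

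[Mobahi and Fisher 2015] Mobahi, H., and Fisher III, J. W. 2015. A theoretical analysis of optimization by Gaussian continuation. In *AAAI*. Numbering refers to the version with the supplementary appendix.

[Mobahi and Ma 2012] Mobahi, H., and Ma, Y. 2012. Gaussian smoothing and asymptotic convexity. Technical report, University of Illinois at Urbana-Champaign.

[Witkin, Terzopoulos, and Kass 1987] Witkin, A.; Terzopoulos, D.; and Kass, M. 1987. Signal matching through scale space. *IJCV* 1:133–144.

[Wu 1996] Wu, Z. 1996. The effective energy transformation scheme as a special continuation approach to global optimization with application to molecular conformation. *SIAM J. Optim.* 6:748–768.

[Zhou 2008] Zhou, D.-X. 2008. Derivative reproducing properties for kernel methods in learning theory. *J. Comput. Appl. Math.* 220:456–463.

# SUPPLEMENTARY APPENDIX

## A Asymptotic Convexity

This appendix is used only for the counterexamples in Section 3.4. Results of this kind go back to (Loog, Duistermaat, and Florack 2001; Mobahi and Ma 2012).

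**Lemma 4** *Let $f$ be an even Schwartz function with $m\triangleq\int f<0$. For all large $s$, the function $g(\cdot\,;s)$ is strictly convex on $\|\boldsymbol x\|\le s/2$, its unique global minimizer is $\mathbf 0$, and $g(\mathbf 0;s)<0$. Moreover, $\boldsymbol x(s)\equiv\mathbf 0$ is a continuation path.*

**Proof** Let $\phi(\boldsymbol y)\triangleq e^{-\|\boldsymbol y\|^2/2}$ and

$$F_s(\boldsymbol y)\triangleq(2\pi s^2)^{d/2}g(s\boldsymbol y;s)=\int f(\boldsymbol z)\,\phi(\boldsymbol y-\boldsymbol z/s)\,d\boldsymbol z .$$

The function $\phi$ and its derivatives are bounded and uniformly continuous. By dominated convergence, $F_s\to m\phi$ uniformly, together with first and second derivatives.

On $\|\boldsymbol y\|\le\frac12$, the limiting Hessian $|m|\phi(\boldsymbol y)(I-\boldsymbol y\boldsymbol y^T)$ is uniformly positive definite. Outside this ball, $m\phi\ge me^{-1/8}>m=m\phi(\mathbf 0)$. So for large $s$, the function $F_s$ is strictly convex on the ball, is negative at $\mathbf 0$, and exceeds $F_s(\mathbf 0)$ outside the ball. Evenness gives $\nabla g(\mathbf 0;s)=\mathbf 0$ for every $s\ge0$, and the claims follow. □

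## B Proofs

**Lemma 1** *Inequality (6) holds for all $s\ge\sigma$, $\boldsymbol x\in\mathbb R^d$ and $a,b\in\mathbb R$.*

**Proof** Let $\boldsymbol\omega$ be a random vector with the Gaussian density $(2\pi)^{-d/2}\hat G(\cdot\,;s)$. Then $Q\triangleq\epsilon^2(s)\|\boldsymbol\omega\|^2$ is chi-squared with mean $d$ and variance $2d$, and (2) reads $\alpha(s)=\mathbb E|\hat g/\hat G|^2$. By Fourier inversion,

$$a\,g(\boldsymbol x;s)-b\,\epsilon^2(s)\Delta g(\boldsymbol x;s)=\mathbb E\big[(a+bQ)\,e^{i\boldsymbol\omega^T\boldsymbol x}\,\hat g/\hat G\big]. \tag{9}$$

Cauchy–Schwarz bounds its modulus by $\sqrt{(a+bd)^2+2db^2}\,\sqrt{\alpha(s)}$. Finally,

$$\epsilon^d(s)\,\alpha(s)=(2\pi)^{-d/2}\int|\hat f(\boldsymbol\omega)|^2e^{(\epsilon^2(s)/2-s^2)\|\boldsymbol\omega\|^2}d\boldsymbol\omega\le\epsilon^d(\sigma)A^2,$$

because $\epsilon^2(s)/2-s^2$ is decreasing. □

**Theorem 2** *(i) Inequality (7) holds on a continuation path that is nondegenerate or consists of local minimizers. (ii) Inequality (4) holds with $c_d$ in place of $c$ on any stationary curve.*

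**Proof** (i) The Hessian along the path is positive semidefinite. For local minimizers this is immediate. On a nondegenerate path, the least eigenvalue is continuous in $s$ and never zero. It is nonnegative for large $s$, when $\boldsymbol x(s)$ lies inside a fixed ball on which $g(\cdot\,;s)$ is convex. So it is always positive.

By (5), $u$ is therefore nondecreasing on $[\sigma,\infty)$. Lemma 1 with $(a,b)=(1,0)$ gives $|u|\le A$ and $u(s)\to0$ as $s\to\infty$. Hence

$$-A\le u(\sigma)\le u(\sigma_1)\le0 .$$

The remaining inequality in (7) says that

$$(1-\eta^p)\big(cA-u(\sigma_1)\big)\ge0 .$$

If $\lambda>0$, then $p>0$ and $c>0$, so both factors are nonnegative. Otherwise $-1<\lambda<0$, and (3) gives $p<0$ and $c<-1$, so both factors are nonpositive.

(ii) For a constant $C$, let $\Phi_C(s)\triangleq(s^2+\zeta)^{-p}\big(u(s)-CA\big)$. With $C$ in place of $c$, inequality (4) says exactly that $\Phi_C(\sigma)\le\Phi_C(\sigma_1)$. From (5) and $\lambda=2\beta^2p$,

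$$\Phi_C'(s)=\frac{s}{\beta^2(s^2+\zeta)^{p+1}}\Big(\lambda CA-\big[\lambda g-\epsilon^2(s)\Delta g\big](\boldsymbol x(s);s)\Big). \tag{10}$$

For $C=c_d$ this is nonnegative, by Lemma 1 with $(a,b)=(\lambda,1)$. □

**Proposition 3** *If $\sigma=0$ and $\lambda C<\lambda c_d$, then (4) with $C$ in place of $c$ fails for some Schwartz function, continuation path and $\sigma_1>0$.*

**Proof** We start from the equality case of Cauchy–Schwarz. Let $K\triangleq\lambda c_d>0$, and define the real, even Schwartz function $f_0$ by

$$\hat f_0(\boldsymbol\omega)\triangleq\big(\lambda+\epsilon^2(0)\|\boldsymbol\omega\|^2\big)\,\hat G(\boldsymbol\omega;0).$$

For $f_0$, the curve $\boldsymbol x(s)\equiv\mathbf 0$ is stationary and $A^2=\mathbb E(\lambda+Q)^2=K^2$. By (9), also $\lambda f_0(\mathbf 0)-\epsilon^2(0)\Delta f_0(\mathbf 0)=K^2$. At $s=0$, the last factor in (10) thus equals $K(\lambda C-K)<0$. By continuity, $\Phi_C(0)>\Phi_C(\sigma_1)$ for some small $\sigma_1>0$, which we fix.

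To make the curve a continuation path, fix $M>\int f_0$ and set $f\triangleq f_0-Mk_R$. Lemma 4 applies to $f$ for every $R>0$. As $R\to\infty$, we have $\sup|k_R\star k_s|\le(2\pi R^2)^{-d/2}\to0$. The complexity $\alpha(0)$ of $k_R$ is a constant times $\int e^{-(R^2-\epsilon^2(0)/2)\|\boldsymbol\omega\|^2}d\boldsymbol\omega$, which also tends to $0$.

Since $A$ is a norm in $f$, the quantities $u(0)$, $u(\sigma_1)$ and $A$ for $f$ converge to those for $f_0$. So $\Phi_C(0)>\Phi_C(\sigma_1)$ persists for large $R$. □

**Remark (Curves That Are Only Continuous)** *Identity (5) holds on every stationary curve.*

This extension is not needed for nondegenerate paths or differentiable curves. It uses the ***curve selection lemma*** (Łojasiewicz 1965), in the following form. Let $U\subset\mathbb R^n$ be open, and let $S\subset U$ be defined by finitely many equations and strict inequalities between real analytic functions on $U$. If $\boldsymbol z_0\in U$ lies in the closure of $S$, there is an arc $\boldsymbol z(\tau)$, analytic near $\tau=0$, with $\boldsymbol z(0)=\boldsymbol z_0$ and $\boldsymbol z(\tau)\in S$ for small $\tau>0$.

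**Proof** The inversion integral for $g$ converges locally uniformly for complex $(\boldsymbol x,s)$ with $\operatorname{Re}(s^2)>\sigma^2$. So $g$ is real analytic on $U\triangleq\mathbb R^d\times(\sigma,\infty)$. Fix $s_0>\sigma$ and $\delta>0$, let $\boldsymbol z_0\triangleq(\boldsymbol x(s_0),s_0)$, and put

$$r(\boldsymbol y,s)\triangleq g(\boldsymbol y;s)-g(\boldsymbol z_0)-\dot g(\boldsymbol z_0)(s-s_0),$$

$$S\triangleq\{(\boldsymbol y,s)\in U:\ \nabla g=\mathbf 0,\ r^2>\delta^2(s-s_0)^2\}.$$

Suppose $\boldsymbol z_0$ lies in the closure of $S$, and take an arc $\boldsymbol z(\tau)=(\boldsymbol y(\tau),s(\tau))$ as above. For small $\tau>0$, the analytic function $s'(\tau)$ does not change sign, and

$$\Big|\frac{d}{d\tau}r(\boldsymbol z(\tau))\Big|=\big|\dot g(\boldsymbol z(\tau))-\dot g(\boldsymbol z_0)\big|\,|s'(\tau)|\le\delta\,|s'(\tau)| .$$

Integrating gives $|r(\boldsymbol z(\tau))|\le\delta|s(\tau)-s_0|$, which contradicts $\boldsymbol z(\tau)\in S$.

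So a neighborhood of $\boldsymbol z_0$ misses $S$. Continuity of the curve then gives $|r(\boldsymbol x(s),s)|\le\delta|s-s_0|$ for $s$ near $s_0$. Since $\delta$ was arbitrary, $u'(s_0)=\dot g(\boldsymbol z_0)=s_0\Delta g(\boldsymbol z_0)$. □
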